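\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\newcommand{\sg}[1]{\left\lVert #1\right\rVert_{\psi_2}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\paragraph}[1]{\par\medskip\noindent{\bf #1.}}
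\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}

\title[Sharp overlap concentration in the CWRF model]{Sharp overlap concentration in the Curie--Weiss Random Field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the overlap $R$ of two replicas of the Curie--Weiss model with an i.i.d.\ random field (CWRF) has annealed sub-Gaussian tails. For the Gaussian field of mean $t\ge0$ that arises from the planted Sherrington--Kirkpatrick model, Li, Sandhu and Shi proved such tails at inverse temperatures $\beta<1$. We show that they hold if and only if $t>0$ or $\beta\le1$, and we find the best constant, as a function of $(\beta,t)$, up to a universal factor. For an arbitrary field distribution and any $\beta>0$, we find all $p\ge2$ for which $n|R-q^*|^p$ has an exponential moment bounded in the system size $n$. There are none if the mean-field rate function has several global maximizers. If it has only one, the answer depends on the order of that maximizer and on the size of the support of the field. When the maximizer is unique and nondegenerate, we also identify the exact threshold of the exponential square moment and its limit below that threshold.
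\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Let $\beta>0$, and let $\mathbf h=(h_1,\dots,h_n)$ have independent entries with a common law $\calD$. The Curie--Weiss random field (CWRF) model is the probability measure $\mu_{n,\mathbf h}\propto e^{H}$ on $\{-1,+1\}^n$, where
\[
H(\sigma):=\frac{\beta^2}{2n}\Big(\sum_{i=1}^n\sigma_i\Big)^2+\sum_{i=1}^nh_i\sigma_i .
\]
We draw two replicas $\sigma,\tau$ independently from $\mu_{n,\mathbf h}$, write $\an{\cdot}$ for the average over them, and study their overlap $R_{\sigma,\tau}:=\frac1n\sum_i\sigma_i\tau_i$ through the annealed moments
\[
\calM_n(\lambda,p;a):=\E\an{e^{\lambda n|R_{\sigma,\tau}-a|^p}} .
\]
Li, Sandhu and Shi \cite[Theorem 1.1]{LSS26} considered a particular Gaussian field with limiting overlap $q^*$. For $\beta<1$ they showed that $\calM_n(\lambda,2;q^*)\le2$ for some $\lambda>0$ depending on the parameters. We find the full range of validity of this inequality and the correct order of $\lambda$ (Theorem~\ref{thm:gauss}). We then treat every field distribution (Theorems~\ref{thm:general} and~\ref{thm:exact}).

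\subsection{Motivation} Two considerations lead beyond the high-temperature bound.

\paragraph{Uniformity along stochastic localization} The field of \cite{LSS26} comes from a Guerra interpolation for the planted Sherrington--Kirkpatrick (SK) model at time $t$ of stochastic localization. Overlap estimates for that model enter the analysis of sampling algorithms \cite{DLSS26}. Since the process starts at $t=0$, it matters whether $\lambda$ degenerates as $t\downarrow0$ or as $\beta$ approaches $1$, and at what rate.

\paragraph{Rare fields} An annealed exponential moment is sensitive to fields of exponentially small probability. Such a field can put the system at phase coexistence even when a typical field does not. We will see that this effect can determine both the best $\lambda$ and the best $p$, so neither can be read off from typical fluctuations in general.

\subsection{Main results} Let $z\sim\calN(0,1)$. For $r\ge0$ set
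\[
\varphi(r):=\E\tanh(r+\sqrt r z)=\E\tanh^2(r+\sqrt rz).
\]
The second equality is the Nishimori identity. It holds because the density of $\calN(r,r)$ at $-x$ is $e^{-2x}$ times its density at $x$. Given $\beta>0$ and $t\ge0$, choose any $q^*\in[0,1]$ solving the equation below, and define $\calD$ from it:
\begin{equation}\label{eq:field}
q^*=\varphi(\beta^2q^*+t),\qquad \calD=\calN(t,\beta^2q^*+t).
\end{equation}
A solution exists by the intermediate value theorem. For $\beta<1$ this is the field of \cite{LSS26}, by Lemma~2.1 there. Put
\[
\theta:=(1-\beta^{-2})_+,\qquad V(\beta,t):=\frac1{1+t}+\frac{\theta^2}{t}+\frac{\beta^2\theta^5}{t^2},
\]
with $V(\beta,0):=1$ for $\beta\le1$ and $V(\beta,0):=\infty$ for $\beta>1$.

\begin{theorem}[Optimal sub-Gaussian constant for the Gaussian field]\label{thm:gauss}
There are universal constants $c,C>0$ such that the following holds for all $\beta>0$ and $t\ge0$, with the field \eqref{eq:field}.
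\begin{enumerate}
\item[(a)] If $t>0$ or $\beta\le1$, then for every $n\ge1$,
\[
\E\an{\exp\left(\frac{c\,n\,(R_{\sigma,\tau}-q^*)^2}{V(\beta,t)}\right)}\le2 .
\]
\item[(b)] If $\lambda>C/V(\beta,t)$, then $\sup_n\calM_n(\lambda,2;q^*)=\infty$. When $t=0$ and $\beta>1$, this applies to every $\lambda>0$.
\end{enumerate}
\end{theorem}

Thus $\lambda=c(1+t)$ works for all $\beta\le1$, including the critical point. For $1<\beta\le2$ and $0<t\le1$ there are three regimes: the best $\lambda$ has order $1$ when $t\ge\theta^2$, order $t/\theta^2$ when $\theta^3\le t\le\theta^2$, and order $t^2/\theta^5$ when $t\le\theta^3$.

Now let $\calD$ be any probability measure on $\R$, with no moment assumption. For a probability measure $\nu$ on $\R$, define the rate function and its gap from the maximum by
\[
G_\nu(x):=-\frac{x^2}{2\beta^2}+\int\ln\frac{\cosh(x+h)}{\cosh h}\,d\nu(h),\qquad U_\nu:=\max G_\nu-G_\nu .
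\]
The function $G_\calD$ is real analytic and tends to $-\infty$ at $\pm\infty$. At a global maximizer its first nonzero derivative therefore has an even order $2k$, which we call the order of the maximizer.

\begin{theorem}[Optimal exponent for an arbitrary field]\label{thm:general}
Let $\beta>0$ and $p\ge2$, and let $N\le\infty$ be the number of points in the support of $\calD$.
\begin{enumerate}
\item[(a)] If $G_\calD$ has more than one global maximizer, then $\sup_n\calM_n(\lambda,p;a)=\infty$ for all $\lambda>0$ and $a\in\R$.
\item[(b)] Suppose that $G_\calD$ has a unique global maximizer $x_0$, of order $2k$. Let $q^*:=\E\tanh^2(x_0+h_1)$ and
\[
p^*:=\begin{cases}
2&\text{if $k=1$ or $N=1$},\\
\max\{3,k\}&\text{if $k\ge2$ and $N=2$},\\
\max\{3,2k-2\}&\text{if $k\ge2$ and $N\ge3$}.
\end{cases}
\]
If $p\ge p^*$, then $\sup_n\calM_n(\lambda,p;q^*)\le2$ for some $\lambda>0$. If $p<p^*$, this supremum is infinite for every $\lambda>0$.
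\end{enumerate}
\end{theorem}

For a unique maximizer with $k=1$, the threshold in $\lambda$ can be identified exactly. Let $h\sim\calD$, and write
\begin{gather*}
T:=\tanh(x_0+h),\qquad m^*:=\E T,\qquad \kappa:=-G_\calD''(x_0),\qquad\alpha:=\E[T(1-T^2)],\\
\Sigma^2:=1-\E T^4+\frac{2\alpha^2}{\kappa}+\Var\Big(T^2+\frac{2\alpha}{\kappa}T\Big).
\end{gather*}
Let $\pi_0$ be the law of $(h,s,s')$, where, given $h$, the signs $s,s'$ are independent with mean $T$. For a probability measure $\pi$ on $\R\times\{-1,+1\}^2$ with first marginal $\nu$, set
\[
\calI(\pi):=\KL(\pi\|\pi_0)-\frac{\beta^2}2\Big[(\pi(s)-m^*)^2+(\pi(s')-m^*)^2\Big]+2U_\nu(x_0).
\]
Here $\KL$ is relative entropy and $\pi(g):=\int g\,d\pi$.

\begin{theorem}[Exact threshold and limit]\label{thm:exact}
Suppose that $G_\calD$ has a unique global maximizer and that $\kappa>0$. Define
\[
\lambda_c:=\inf_{\pi:\ \pi(ss')\ne q^*}\frac{\calI(\pi)}{(\pi(ss')-q^*)^2}.
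\]
Then $0<\lambda_c\le1/(2\Sigma^2)$. For $0<\lambda<\lambda_c$,
\[
\lim_{n\to\infty}\calM_n(\lambda,2;q^*)=(1-2\lambda\Sigma^2)^{-1/2},
\]
while for $\lambda>\lambda_c$ the moment grows exponentially in $n$.
\end{theorem}

\subsection{Notation} We write $b:=\beta^2$, $T_x(h):=\tanh(x+h)$ and $Q_\nu(x,x'):=\nu(T_xT_{x'})$. The subscript of $G_\nu,U_\nu,Q_\nu$ is dropped when $\nu=\calD$, and in proofs $q$ stands for $q^*$. The empirical law of the field is $\nu_n$, and $D_n$ is its Kolmogorov distance from $\calD$. We use the norm $\sg{Z}:=\inf\{u>0:\E e^{Z^2/u^2}\le2\}$, which is equivalent to $\sup_{j\ge2}j^{-1/2}\|Z\|_{L^j}$ \cite[Chapter 2]{Ver18}.

The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that $A$ equals $B$ times a factor lying between two positive constants. These constants are \emph{universal} in \S\ref{sec:gauss}. In \S\ref{sec:general} and \S\ref{sec:exact} they may depend on $\beta$, $\calD$ and the other fixed parameters, but never on $n$.

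\subsection{Related work} The closest result is \cite{LSS26}, which is proved by a three-dimensional random Laplace approximation. Other work falls into two groups.

\paragraph{Magnetization in Curie--Weiss models} The use of the Hubbard--Stratonovich transform to classify fluctuations by the order of a maximizer goes back to Ellis and Newman \cite{EN78}. Amaro de Matos and Perez \cite{AP91} treated random fields and found that the disorder dominates at a degenerate maximizer. Their scale $n^{-1/(4k-2)}$ reappears in \eqref{eq:ubar} below. Quenched large and moderate deviations are proved in \cite{LMT13,LM12}, propagation of chaos in \cite{KL24}, and central limit theorems for linear statistics of more general random field models in \cite{LDM25}. K\"ulske \cite{Kul97} described the random weights of coexisting phases, in view of which Theorem~\ref{thm:general}(a) is to be expected. Without disorder, Chatterjee and Dey \cite{CD10} proved a quartic tail bound for the critical magnetization. The same quartic decay explains the case $(\beta,t)=(1,0)$ of Theorem~\ref{thm:gauss}.

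\paragraph{Overlaps in the SK model} Bounds of the form $\calM_n(\lambda,2;q^*)\le2$ are modeled on Talagrand's results for the SK model \cite[Theorems 1.4.1 and 13.7.1]{Tal11}. Kusuoka and Nakajima \cite{KN26} recently obtained overlap concentration and a central limit theorem throughout the strict de Almeida--Thouless region. Moment bounds for the planted model with $\beta<1$ appear in \cite[\S5]{DLSS26}. We neither use nor extend these results.

\subsection{Proof overview} We apply the Hubbard--Stratonovich transform to each replica separately. This produces two scalar variables $X,X'$, and the overlap equals $Q(X,X')$ up to an error with a universal sub-Gaussian bound.

\paragraph{Two general estimates} In \S\ref{sec:tools} we bound $U(X)$ by a disorder term plus a thermal term, for every $n$ and every realization of the field. We also show that each alternative field law $\nu$ gives an obstruction to concentration, at the price $\KL(\nu\|\calD)$.

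\paragraph{The Gaussian field} For the field \eqref{eq:field}, the function $U$ is exactly a symmetric double well plus a parabola centered at one of the wells. This yields bounds that are uniform in $(\beta,t)$ (\S\ref{sec:gauss}). The two terms of $V$ that are singular at $t=0$ are matched by raising the mean of the field and by lowering it to zero.

\paragraph{Degenerate maximizers} The diagonal $Q(x,x)$ equals $U''(x)$ up to a constant, and off the diagonal $Q$ loses a term of order $(x-x')^2$. The main issue in \S\ref{sec:general} is therefore how far apart $X$ and $X'$ can be. If the field takes at least three values, a small change in its law can split a degenerate maximizer in two. If it takes only two values, this is impossible.

\paragraph{The exact threshold} In \S\ref{sec:exact}, Sanov's theorem locates $\lambda_c$, and a local estimate turns subexponential growth below $\lambda_c$ into boundedness.

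\section{Reduction to one dimension via the Hubbard--Stratonovich transform}\label{sec:tools}

In this section $\beta$ and $\calD$ are arbitrary. Since $G_\nu'(x)=\nu(T_x)-x/b$, all maximizers of $G_\nu$ lie in $[-b,b]$. Differentiating again, and expanding a square, we get
\begin{equation}\label{eq:Q}
Q_\nu(x,x)=1-\frac1b+U_\nu''(x),\qquad 2Q_\nu(x,x')=Q_\nu(x,x)+Q_\nu(x',x')-\nu\big((T_x-T_{x'})^2\big).
\end{equation}
We have $U_\nu''\le1/b$ and $U_\nu(x)\ge(|x|-b)_+^2/(2b)$. Hence, for a constant $C_b$ depending only on $b$,
\begin{equation}\label{eq:laplace}
1\le\sqrt{\frac n{2\pi b}}\int_\R e^{-nU_\nu(x)}\,dx\le C_b\sqrt n .
\end{equation}
Both $\tanh$ and $\sech^2$ have total variation $2$, so integration by parts gives
\begin{equation}\label{eq:derivs}
\|G_{\nu_n}'-G'\|_\infty\le2D_n,\qquad\|G_{\nu_n}''-G''\|_\infty\le2D_n .
\end{equation}
The same bounds hold for any law in place of $\nu_n$, with its Kolmogorov distance from $\calD$.

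\subsection{A coupling of the replicas} Given $\mathbf h$, let $X,X'$ be independent with density proportional to $e^{-nU_{\nu_n}}$. Let $L_i,L_i'$ be i.i.d.\ with distribution function $(1+\tanh)/2$, independent of $(\mathbf h,X,X')$. Define
\[
\sigma_i(x):=2\cdot\1\{L_i-h_i\le x\}-1,\qquad \tau_i(x):=2\cdot\1\{L_i'-h_i\le x\}-1,
\]
and let $R(x,x'):=\frac1n\sum_i\sigma_i(x)\tau_i(x')$.

\begin{lemma}[Representation of the overlap]\label{lem:coupling}
Given $\mathbf h$, the pair $(\sigma(X),\tau(X'))$ has law $\mu_{n,\mathbf h}^{\otimes2}$. Moreover, $K_n:=\sup_{x,x'}|R(x,x')-Q(x,x')|$ satisfies $\sg{K_n}+\sg{D_n}\le C/\sqrt n$ for a universal $C$.
\end{lemma}

\begin{proof}
Consider the joint law of $(x,\sigma)$ proportional to $\exp\{-nx^2/(2b)+\sum_i(x+h_i)\sigma_i\}$. Its $\sigma$-marginal is $\mu_{n,\mathbf h}$, and its $x$-marginal is the law of $X$. Given $x$, the spins are independent with means $T_x(h_i)$. This proves the first claim.

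The Kiefer--Wolfowitz inequality \cite{KW58} states that, for $n$ i.i.d.\ vectors in $\R^d$, the empirical and true distribution functions differ by more than $u$ in supremum norm with probability at most $C_de^{-c_dnu^2}$. The constants depend only on $d$. The case $d=1$ bounds $D_n$. Expanding the product $\sigma_i(x)\tau_i(x')$ shows that $K_n$ is at most $8$ times this distance for the vectors $(L_i-h_i,L_i'-h_i)\in\R^2$.
\end{proof}

From now on $R_{\sigma,\tau}=R(X,X')$, and $\E$ averages over all the variables above.

\subsection{Upper and lower estimates} Fix a global maximizer $x_0$ of $G$, and set
\[
\Delta(x):=(G_{\nu_n}-G)(x)-(G_{\nu_n}-G)(x_0),\qquad A:=\sup_x\Big(|\Delta(x)|-\frac{U(x)}4\Big)\ge0,\qquad \Lambda_n:=\frac{\int e^{-nU/2}}{\int e^{-5nU/4}} .
\]

\begin{lemma}[Separating disorder from thermal noise]\label{lem:energy}
We have $U(X)\le8A+\calE/n$, where $\calE\ge0$ and $\E e^{\calE/4}\le1+\Lambda_n$.
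\end{lemma}

\begin{proof}
The conditional density of $X$ is proportional to $e^{-nU+n\Delta}$, and $|\Delta|\le A+U/4$. Bounding the numerator and the denominator separately gives $\E[e^{nU(X)/4}\mid\mathbf h]\le e^{2nA}\Lambda_n$. Take $\calE:=n(U(X)-8A)_+$.
\end{proof}

\begin{lemma}[Obstructions from a change of field]\label{lem:test}
Suppose that $\sup_n\calM_n(\lambda,p;a)<\infty$ for some $\lambda>0$, $p\ge2$ and $a\in\R$. Then, for every probability measure $\nu$ and all $x,x'$,
\begin{equation}\label{eq:test}
\lambda|Q_\nu(x,x')-a|^p\le\KL(\nu\|\calD)+U_\nu(x)+U_\nu(x').
\end{equation}
If $x$ and $x'$ are both global maximizers of $G_\nu$, then
\begin{equation}\label{eq:coexist}
\lambda\Big(\frac{|x-x'|}{2b}\Big)^{2p}\le\KL(\nu\|\calD).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi_n:=\an{e^{\lambda n|R_{\sigma,\tau}-a|^p}}\ge1$. Apply Jensen's inequality given $(\mathbf h,X,X')$, and then restrict to $X\in[x,x+1/n]$ and $X'\in[x',x'+1/n]$. By \eqref{eq:laplace},
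\[
\frac1n\ln\Xi_n\ge\lambda|Q_{\nu_n}(x,x')-a|^p-U_{\nu_n}(x)-U_{\nu_n}(x')-o(1),
\]
uniformly in $\mathbf h$. If the $h_i$ are drawn from $\nu$, the right side converges almost surely to the same expression with $\nu$ in place of $\nu_n$. The Gibbs variational inequality gives $\ln\E\Xi_n\ge\E_{\nu^{\otimes n}}\ln\Xi_n-n\KL(\nu\|\calD)$. Now \eqref{eq:test} follows from Fatou's lemma.

At a maximizer, $\nu(T_x)=x/b$. For two maximizers, \eqref{eq:Q} and Cauchy--Schwarz therefore give
\[
Q_\nu(x,x)+Q_\nu(x',x')-2Q_\nu(x,x')\ge(x-x')^2/b^2 .
\]
One of these three values of $Q_\nu$ is at distance at least $(x-x')^2/(4b^2)$ from $a$. Apply \eqref{eq:test} to that pair.
\end{proof}

\section{The optimal constant for the Gaussian field at every \texorpdfstring{$\beta>0$}{beta > 0}}\label{sec:gauss}

Here we prove Theorem~\ref{thm:gauss}. Let $r:=bq+t$, so that $h_i=t+\sqrt rz_i$ with $z_i$ standard Gaussian. We assume $r>0$ unless stated otherwise. We use the variable $y=x+t$, regard $U,Q,R,\Delta$ as functions of it, and put $Y=X+t$ and $Y'=X'+t$. Define
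\[
f(y):=\E\tanh(y+\sqrt rz),\qquad\rho(y):=\frac{f(y)}y,\qquad W(y):=\int_r^yu\big(\rho(r)-\rho(u)\big)\,du,\qquad\gamma:=\frac t{br}.
\]
Then $f(r)=Q(r,r)=q$ and $\gamma=1/b-\rho(r)$.

\subsection{Shape of the rate function}
The function $f$ is odd, and $-f''(y)=\E\chi(y+\sqrt rz)$, where $\chi:=2\tanh\sech^2$ is odd and positive on $(0,\infty)$. Pairing opposite arguments of $\chi$ shows that $f''<0$ on $(0,\infty)$. Hence $\rho$ is even, and it decreases strictly to $0$ on $[0,\infty)$.

\begin{lemma}[A double well plus a parabola]\label{lem:well}
The function $W$ is even and nonnegative, and
\begin{equation}\label{eq:well}
U(y)=W(y)+\frac\gamma2(y-r)^2 .
\end{equation}
Moreover, $U$ is decreasing on $[0,r]$ and convex on $[r,\infty)$, and $\Lambda_n\le10$ for every $n$.
\end{lemma}

\begin{proof}
The claims about $W$ follow from the properties of $\rho$. We have
\[
U'(y)=\frac{y-t}b-f(y)=W'(y)+\gamma(y-r).
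\]
Both sides of \eqref{eq:well} have minimum $0$, so they agree. On $[0,\infty)$ the function $U'$ is convex and has the sign of $y-r$. This gives the stated monotonicity and convexity.

We claim that $U(r+v/5)\le\frac25U(r+v)$ for $v\ge-r$. For $v\ge0$ this follows from convexity. For $v<0$, the function $-U'$ is concave and nonnegative on $[r+v,r]$. If $M$ is its maximum there, then $U(r+v)\ge M|v|/2$ and $U(r+v/5)\le M|v|/5$, which proves the claim. Since also $U(y)\ge U(|y|)$,
\[
\int_\R e^{-5nU/4}\ge\frac15\int_{-r}^\infty e^{-5nU(r+v/5)/4}\,dv\ge\frac15\int_0^\infty e^{-nU/2}\ge\frac1{10}\int_\R e^{-nU/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Uniform estimates on the parameters]\label{lem:calc}
The following hold with universal constants.
\begin{enumerate}
\item[(a)] $q\asymp\min\{1,r\}$ and $b-1+t/q\asymp r$. In particular, $b\le r/q\lesssim\max\{1,r\}$.
\item[(b)] Let $r\le1$. For $|y|\le3$,
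\[
Q(y,y)-q\asymp y^2-r^2,\qquad\rho(r)-\rho(y)\asymp y^2-r^2,\qquad W(y)\asymp(y^2-r^2)^2 .
\]
For $|y|\ge3$ we have $W(y)\gtrsim1$.
\item[(c)] There is $c_1>0$ such that $\rho(r/2)-\rho(r)\ge c_1q^3/r$.
\item[(d)] Let $t>0$. Then $V\asymp1+r^2/t+r^5/t^2$ if $r\le1$, and $V\asymp r/t^2$ if $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $0<\varphi(r)=f(r)\le rf'(0)<r$. Taylor expansion gives $\varphi(r)=r-r^2+o(r^2)$ as $r\to0$, and $\varphi(r)\to1$ as $r\to\infty$. Thus $1/\varphi(r)-1/r$ is positive and continuous on $(0,\infty)$, and tends to $1$ at both ends. So $1/q-1/r\asymp1$. Both claims follow, because $r/q=b+t/q$.

(b) The function $-f''(y)/y=\int_0^1\E\chi'(uy+\sqrt rz)\,du$ is continuous in $(r,y)\in[0,1]\times[0,3]$, and positive for $y>0$. At $y=0$ it equals $\E[z\chi(\sqrt rz)]/\sqrt r>0$ if $r>0$, and it equals $2$ if $r=0$. By compactness, $-f''(y)\asymp y$ on $[0,3]$. It follows that $-\rho'(y)=-\int_0^1uf''(uy)\,du\asymp y$ there. Now integrate from $r$, using $Q(y,y)=1-f'(y)$ and evenness. The last claim holds because $W$ increases on $[r,\infty)$.

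(c) For $r\le1$ this follows from (a) and (b). For $r\ge1$, the quantity $r(\rho(r/2)-\rho(r))=2f(r/2)-f(r)$ is positive and continuous in $r$, and tends to $1$ as $r\to\infty$.

(d) By (a), $\theta\lesssim\min\{1,r\}$. Also $t\le r$, and $r\asymp b+t$ when $r\ge1$. This gives the upper bounds on $V$. For the lower bounds, (a) shows that $b-1\gtrsim r$ or $t/q\gtrsim r$. In the first case $b>1$ and $\theta\gtrsim\min\{1,r\}$, which suffices. In the second case $t\gtrsim r\min\{1,r\}$, so the claimed expression is $\lesssim1/(1+t)\le V$.
\end{proof}

\subsection{The exponential moment bound}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
We must show that $n\sg{R_{\sigma,\tau}-q}^2\lesssim V$. Assume first that $t>0$.

\ppart{The disorder term} Let $\omega$ be the $1$-Wasserstein distance between the empirical law of the $z_i$ and $\calN(0,1)$. It is the $L^1$ distance between their distribution functions, so
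\[
\E\omega\le n^{-1/2}\int_\R\sqrt{\P(z\le u)\P(z>u)}\,du\lesssim n^{-1/2}.
\]
It is also an $n^{-1/2}$-Lipschitz function of $(z_i)$. Gaussian concentration therefore gives $\sg\omega\lesssim n^{-1/2}$.

The map $z\mapsto\ln\cosh(y+\sqrt rz)-\ln\cosh(r+\sqrt rz)$ has Lipschitz constant at most $\sqrt r\min\{2,|y-r|\}$. Hence $|\Delta(y)|\le\sqrt r\,\omega\min\{2,|y-r|\}$. By Lemmas~\ref{lem:energy} and~\ref{lem:well},
\begin{equation}\label{eq:A}
A\le\min\Big\{2\sqrt r\,\omega,\ \frac{2r\omega^2}\gamma\Big\},\qquad n\sg{\sqrt{U(Y)}}^2\lesssim1+\frac r\gamma .
\end{equation}

\ppart{The case $r\le1$} We claim that for all $y,y'$,
\begin{equation}\label{eq:QU}
(Q(y,y')-q)^2\lesssim\Big(1+\frac{r^2}\gamma\Big)\big(U(y)+U(y')\big).
\end{equation}
If $|y|>3$ or $|y'|>3$, the right side is $\gtrsim1$ and the claim is clear. Otherwise, use \eqref{eq:Q}, Lemma~\ref{lem:calc}(b), the bound $|T_x-T_{x'}|\le|x-x'|$, and the identity $(y-r)^2=(y^2-r^2)-2r(y-r)$. They give
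\[
|Q(y,y')-q|\lesssim|y^2-r^2|+r|y-r|+|y'^2-r^2|+r|y'-r| .
\]
Squaring and using \eqref{eq:well} proves \eqref{eq:QU}. Since $1/\gamma\lesssim r/t$, Lemma~\ref{lem:coupling} and \eqref{eq:A} yield
\[
n\sg{R_{\sigma,\tau}-q}^2\lesssim\Big(1+\frac{r^2}\gamma\Big)\Big(1+\frac r\gamma\Big)\lesssim1+\frac{r^2}t+\frac{r^5}{t^2}\asymp V .
\]

\ppart{The case $r\ge1$} Now $V$ may be small, so the universal bound on $K_n$ is not enough. The variables $L_i-\sqrt rz_i$ have distribution function $F=(1+f)/2$. Let $F_n$ be their empirical distribution function, and define $\widetilde F_n$ in the same way from the $L_i'$. Counting the spins that change gives
\begin{equation}\label{eq:flips}
|R_{\sigma,\tau}-q|\le|R(r,r)-q|+2|F_n(Y)-F_n(r)|+2|\widetilde F_n(Y')-\widetilde F_n(r)| .
\end{equation}
The last two terms have the same law. With $S:=\sup_{y\ge r/2}|F_n(y)-F(y)|$, concavity of $f$ gives
\begin{equation}\label{eq:three}
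|F_n(Y)-F_n(r)|\le2S+f'(r/2)|Y-r|+\1\{Y<r/2\}.
\end{equation}
From $1-\tanh u\le2e^{-u/2}$ we obtain $1-F(r/2)\le e^{-r/8}$ and $f'(r/2)\le4e^{-r/8}$.

The Kearns--Saul inequality \cite{KS98,BK13} states that a Bernoulli variable $B$ of mean $\delta\in(0,1/2)$ satisfies
\[
\ln\E e^{u(B-\delta)}\le\frac{(1-2\delta)u^2}{4\ln((1-\delta)/\delta)}\qquad(u\in\R).
\]
The right side is at most $u^2/(4\ln(1/\delta))$. Both $1-F_n(r/2)$ and $(1-R(r,r))/2$ are averages of i.i.d.\ Bernoulli variables, with means $1-F(r/2)$ and $(1-q)/2=1-F(r)$. These means are below $1/2$ and at most $e^{-r/8}$. Hence
\[
\sg{F_n(r/2)-F(r/2)}+\sg{R(r,r)-q}\lesssim(nr)^{-1/2}.
\]
The process $F_n(y)/F(y)-1$ is a martingale as $y$ decreases, and $F\ge1/2$ on $[r/2,\infty)$. Doob's $L^j$ inequalities for $j\ge2$ then give $\sg S\lesssim(nr)^{-1/2}$. These bounds suffice, because $1/r\le r/t^2$.

For the second term of \eqref{eq:three}, use $1/\gamma\lesssim r^2/t$, \eqref{eq:well} and \eqref{eq:A}:
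\[
n\sg{f'(r/2)(Y-r)}^2\lesssim e^{-r/4}\Big(\frac1\gamma+\frac r{\gamma^2}\Big)\lesssim e^{-r/4}\frac{r^5}{t^2}\lesssim\frac r{t^2}.
\]
Finally, if $Y<r/2$ then $U(Y)\ge\gamma r^2/8\ge tq/8\gtrsim t$. By Lemma~\ref{lem:energy}, this forces $A\gtrsim t$ or $\calE\gtrsim nt$. Therefore
\[
\1\{Y<r/2\}\lesssim\frac{\sqrt r\,\omega}t+\sqrt{\frac\calE{nt}},\qquad\text{and so}\qquad n\sg{\1\{Y<r/2\}}^2\lesssim\frac r{t^2}+\frac1t\lesssim\frac r{t^2}.
\]
Substituting into \eqref{eq:flips} gives $n\sg{R_{\sigma,\tau}-q}^2\lesssim r/t^2\asymp V$.

\ppart{The case $t=0$ and $\beta\le1$} Here $q=0$, since $\varphi(r)<r$ for $r>0$. For $t>0$ and $b\le1$, Lemma~\ref{lem:calc}(a) gives $t\gtrsim r\min\{1,r\}$, so $r$ and $q$ tend to $0$ with $t$. For fixed $n$, let $t\downarrow0$ in the inequality just proved and use bounded convergence.
\end{proof}

\subsection{Optimality of the constant}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
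Suppose that $\lambda>0$ and $\sup_n\calM_n(\lambda,2;q)<\infty$. We derive three bounds on $\lambda$.

\ppart{Opposite replicas} Given $\mathbf h$, the probability that $\tau=-\sigma$ is at least
\[
e^{-2\sum_i|h_i|}\sum_\sigma\mu_{n,\mathbf h}(\sigma)^2\ge2^{-n}e^{-2\sum_i|h_i|}.
\]
On this event $(R_{\sigma,\tau}-q)^2\ge1$. By Jensen's inequality, also when $r=0$,
\begin{equation}\label{eq:T1}
\lambda\le\ln2+2\E|h_1|\lesssim1+r .
\end{equation}

\ppart{Removing the mean} Suppose that $r>0$ and $t\le c_1bq^3$. Lemma~\ref{lem:calc}(c) gives $\rho(r/2)\ge\rho(r)+\gamma=1/b$. For $\nu=\calN(0,r)$ we have $G_\nu'(x)=x(\rho(x)-1/b)$. So $G_\nu$ has two global maximizers $\pm x_1$, with $x_1\ge r/2\ge bq/2$. Since $\KL(\nu\|\calD)=t^2/(2r)$, \eqref{eq:coexist} gives
\begin{equation}\label{eq:T2}
\lambda\le\frac{8t^2}{rq^4}.
\end{equation}

\ppart{Raising the mean} Suppose that $r\le1$ and $c_1bq^3<t\le r^2/2$. Then $1/2\le b=(r-t)/q\lesssim1$ and $r^2\lesssim\gamma\le1$. Put $y_1:=r+\sqrt\gamma\le2$ and $\delta:=bU'(y_1)>0$. Lemma~\ref{lem:calc}(b) gives $\delta\lesssim\gamma^{3/2}$.

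Take $\nu=\calN(t+\delta,r)$. In the variable $y=x+t+\delta$, the function $U_\nu$ equals $U(y)-\delta y/b$ plus a constant, and $Q_\nu$ equals $Q$. By Lemma~\ref{lem:well}, $U(y)-\delta y/b$ does not increase when $y$ is replaced by $|y|$, decreases on $[0,r]$, and is convex on $[r,\infty)$. Its critical point $y_1$ is therefore a global minimizer. Since $Q(y_1,y_1)-q\gtrsim\gamma$, \eqref{eq:test} gives $\lambda\gamma^2\lesssim\delta^2/r$. Thus
\begin{equation}\label{eq:T3}
\lambda\lesssim\gamma/r\lesssim t/r^2 .
\end{equation}

\ppart{Combining the bounds} Let $t>0$. Lemma~\ref{lem:calc}(a) and (d) show that $\lambda\lesssim1/V$ in each of the following cases, which cover all possibilities.
\begin{itemize}
\item If $t\le c_1bq^3$, then $V\asymp rq^4/t^2$, and we use \eqref{eq:T2}.
\item If $t>c_1bq^3$ and $r\ge1$, then $r\asymp t$ and $V\asymp1/r$, and we use \eqref{eq:T1}.
\item If $r\le1$ and $t>r^2/2$, then $V\asymp1$, and we use \eqref{eq:T1}.
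\item If $r\le1$ and $c_1bq^3<t\le r^2/2$, then $V\asymp r^2/t$, and we use \eqref{eq:T3}.
\end{itemize}
Now let $t=0$. For $\beta\le1$ we have $r=0$, and \eqref{eq:T1} applies. For $\beta>1$ and $r>0$, \eqref{eq:T2} contradicts $\lambda>0$. For $\beta>1$ and $r=0$, the function $G$ is even with $G''(0)>0$, so it has at least two global maximizers. This contradicts \eqref{eq:coexist} with $\nu=\calD$.
\end{proof}

\section{Extending overlap concentration to arbitrary fields}\label{sec:general}

We return to the variable $x$ and prove Theorem~\ref{thm:general}. Part (a) is \eqref{eq:coexist} with $\nu=\calD$. Assume from now on that $x_0$ is the unique global maximizer of $G$ and that it has order $2k$.

\subsection{Concentration for \texorpdfstring{$p\ge p^*$}{p >= p*}}
Call a sequence of nonnegative random variables $Z=Z_n$ \emph{small} if $\sup_n\E e^{cnZ}<\infty$ for some $c>0$. By Jensen's inequality, decreasing $c$ then makes the supremum at most $2$. Smallness is preserved by sums, constant multiples and domination. For uniformly bounded variables it is also preserved by taking powers greater than one. By Lemma~\ref{lem:coupling}, $K_n^2$ and $D_n^2$ are small.

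We have $U(x_0+u)\asymp\min\{u^{2k},u^2\}$ on $\R$. Both integrals in $\Lambda_n$ are therefore of order $n^{-1/(2k)}$, and $\Lambda_n\lesssim1$. By \eqref{eq:derivs}, $|\Delta(x_0+u)|\le2D_n|u|$, so $A\lesssim D_n^{2k/(2k-1)}$. Set $\bar u:=\min\{1,|X-x_0|\}$, and define $\bar u'$ from $X'$ in the same way. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:ubar}
\bar u^{2k}\lesssim D_n^{2k/(2k-1)}+\min\{1,\calE/n\},\qquad\text{so that $\bar u^{4k-2}$ is small.}
\end{equation}
For $k\ge3$ we need a better bound on the distance between $X$ and $X'$ than \eqref{eq:ubar} provides.

\begin{lemma}[Distance between the replicas]\label{lem:distance}
Let $k\ge3$ and $d:=\min\{1,|X-X'|\}$. Then $d^{4k-4}$ is small. If $N=2$, then $d^{2k}$ is small.
\end{lemma}

\begin{proof}
Let $J$ be a sufficiently short fixed compact interval centered at $x_0$, and let $\hat x$ be the leftmost minimizer of $U_{\nu_n}$ on $J$. Put $\ell:=0$ if $N=2$. Otherwise put $\ell:=CD_n^{1/(2k-2)}$, with $C$ large. We claim that
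\begin{equation}\label{eq:drift}
\sgn(v)\,U_{\nu_n}'(\hat x+v)\ge c|v|^{2k-1}\qquad\text{whenever $\hat x+v\in J$ and $|v|\ge\ell$.}
\end{equation}
We treat $v>0$, the other sign being symmetric. In this case $U_{\nu_n}'(\hat x)\ge0$. Note that the integral of $(x-x_0)^{2k-2}$ over any interval of length $v$ is $\gtrsim v^{2k-1}$.

On $J$, \eqref{eq:derivs} gives $U_{\nu_n}''(x)\ge c'(x-x_0)^{2k-2}-2D_n$. Hence $U_{\nu_n}'(\hat x+v)\ge c''v^{2k-1}-2D_nv$, which proves \eqref{eq:drift} when $N\ne2$.

If the support of $\calD$ consists of two points $h_-<h_+$, then $U_{\nu_n}'=U'-\eta w$, where
\[
\eta:=(\nu_n-\calD)(\{h_+\}),\qquad w(x):=T_x(h_+)-T_x(h_-)>0 .
\]
Thus $(U_{\nu_n}'/w)'=(U'/w)'$ is deterministic, and it is $\gtrsim(x-x_0)^{2k-2}$ on $J$. Integrating from $\hat x$ proves \eqref{eq:drift} with $\ell=0$.

Let $u>0$ with $u\ge2\ell$. Take $x\in J$ with $|x-\hat x|\ge u$, and move it a distance $u/2$ toward $\hat x$. By \eqref{eq:drift}, this lowers $U_{\nu_n}$ by at least $c(u/2)^{2k}$. Making this change of variable on each side of $\hat x$ gives
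\[
\P\big(X\in J,\ |X-\hat x|\ge u\mid\mathbf h\big)\le2e^{-cn(u/2)^{2k}} .
\]
So $Z:=|X-\hat x|\,\1\{X\in J,\ |X-\hat x|\ge2\ell\}$ is bounded, and $Z^{2k}$ is small. Defining $Z'$ from $X'$, we have
\[
d\le4\ell+Z+Z'+\1\{X\notin J\}+\1\{X'\notin J\}.
\]
The indicators are small by \eqref{eq:ubar}. Since $\ell^{4k-4}\lesssim D_n^2$ and $4k-4\ge2k$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b) for $p\ge p^*$]
It suffices to show that $|Q(X,X')-q|^{p^*}$ is small. If $k=1$, this follows from \eqref{eq:ubar}, because $Q$ is bounded and Lipschitz. If $k\ge2$, then $U''(x_0)=0$, and \eqref{eq:Q} gives $Q(x,x)-q=U''(x)$ and
\begin{equation}\label{eq:Qdeg}
|Q(X,X')-q|\lesssim\bar u^{2k-2}+\bar u'^{\,2k-2}+d^2,\qquad d:=\min\{1,|X-X'|\}\le\bar u+\bar u' .
\end{equation}
For $k=2$, the cube of the right side is small by \eqref{eq:ubar}. For $k\ge3$, its $p^*$-th power is small by Lemma~\ref{lem:distance} and \eqref{eq:ubar}, since $3(2k-2)\ge4k-2$.

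It remains to obtain the exponent $2$ when $\calD=\delta_h$ and $k\ge2$. In that case $U'''(x_0)=0$ forces $x_0+h=0$, so $U^{(4)}(x_0)=2$ and $k=2$. Also $D_n=0$, so the first bound in \eqref{eq:ubar} shows that $\bar u^4$ is small. Now square \eqref{eq:Qdeg}.
\end{proof}

\begin{remark}[Correlated fields]
Let $k=1$, and let $(h_i,h_i')$ be i.i.d.\ pairs with both marginals $\calD$. Draw $\sigma$ from $\mu_{n,\mathbf h}$ and, independently given the fields, $\tau$ from $\mu_{n,\mathbf h'}$. Lemma~\ref{lem:coupling} remains valid with $X'$ and $\tau$ built from $\mathbf h'$, and with $\E[T_x(h_1)T_{x'}(h_1')]$ in place of $Q$. This function is bounded by $1$ and is $1$-Lipschitz in each variable. The proof above therefore gives
\[
\E\an{\exp\Big(\lambda n\big(R_{\sigma,\tau}-\E[T_{x_0}(h_1)T_{x_0}(h_1')]\big)^2\Big)}\le2,
\]
with $\lambda>0$ independent of $n$ and of the coupling. This covers the Ornstein--Uhlenbeck coupling raised in \cite[\S1.1]{LSS26}.
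\end{remark}

\subsection{Failure of concentration for \texorpdfstring{$p<p^*$}{p < p*}}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b) for $p<p^*$]
We may assume that $k\ge2$ and $N\ge2$. Suppose that $\sup_n\calM_n(\lambda,p;q)<\infty$ for some $\lambda>0$. We show that $p\ge p^*$.

Write $T=T_{x_0}$. We use laws $\nu=(1+\eps g)\calD$ with $\eps\downarrow0$, where $\calD(g)=0$ and $g$ ranges over a uniformly bounded family. Then $\KL(\nu\|\calD)=O(\eps^2)$, $Q_\nu=Q+O(\eps)$, and $G_\nu\to G$ uniformly on $[-b,b]$. So all global maximizers $x$ of $G_\nu$ tend to $x_0$, uniformly in $g$. The first and second order conditions at such a maximizer read
\begin{equation}\label{eq:conditions}
U'(x)=\eps\calD(gT_x),\qquad U''(x)\ge-\eps\calD(gT_x^2).
\end{equation}

\ppart{Moving the maximizer ($k=2$)} Take $g=T-\calD(T)$. Then $U'(x)=\eps(\Var T+o(1))$ with $\Var T>0$, so $x-x_0\asymp\eps^{1/3}$. Hence $Q_\nu(x,x)-q=U''(x)+O(\eps)\asymp\eps^{2/3}$. By \eqref{eq:test}, $\eps^{2p/3}\lesssim\eps^2$, and so $p\ge3$.

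\ppart{Moving one replica ($k\ge3$)} Since $2k-2>2$, \eqref{eq:Q} gives
\[
Q(x_0,x_0+u)-q=-\tfrac12u^2\,\calD\big((1-T^2)^2\big)+o(u^2)\qquad(u\to0).
\]
By \eqref{eq:test} with $\nu=\calD$, we get $|u|^{2p}\lesssim u^{2k}$, and so $p\ge k$.

\ppart{Splitting the maximizer ($k\ge3$ and $N\ge3$)} The functions $1,T,T^2$ are now linearly independent in $L^2(\calD)$. Choose $g_1,g_2$ of mean zero in their span, with
\[
\calD(g_1T)=1,\qquad\calD(g_1T^2)=0,\qquad\calD(g_2T)=0,\qquad\calD(g_2T^2)=-1 .
\]
Take $g=\eta g_1+g_2$ for $\eta\in[-1,1]$. By \eqref{eq:conditions}, every global maximizer satisfies
\[
U'(x)=\eps(\eta+o(1)),\qquad U''(x)\ge\eps(1+o(1)),
\]
uniformly in $\eta$. Fix a small $\eps$. The second relation gives $|x-x_0|\gtrsim\eps^{1/(2k-2)}$. The first shows that $x>x_0$ when $\eta=1$, and that $x<x_0$ when $\eta=-1$.

Consider the set of $\eta$ for which some global maximizer lies in $[x_0,\infty)$, and the corresponding set for $(-\infty,x_0]$. These sets are closed and nonempty, and they cover $[-1,1]$, so they intersect. For $\eta$ in the intersection, $G_\nu$ has two global maximizers at distance $\gtrsim\eps^{1/(2k-2)}$. By \eqref{eq:coexist}, $\eps^{p/(k-1)}\lesssim\eps^2$, and so $p\ge2k-2$.
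\end{proof}

\begin{remark}[Critical and tricritical fields]
For a nondegenerate centered Gaussian field at the critical point $\beta^2\E\sech^2h_1=1$, we have $k=2$ and $p^*=3$. For the symmetric field $\pm h$ with $\cosh2h=2$ and $\beta^2=3/2$,
\[
G'(x)=\frac{\sinh2x}{2+\cosh2x}-\frac{2x}3,
\]
so $x_0=0$, $k=3$, and again $p^*=3$. Now give the origin a small mass, and adjust $(\beta,h)$ by the implicit function theorem so that $G''(0)=G^{(4)}(0)=0$. The maximizer stays unique with $k=3$, but $p^*$ jumps to $4$.
\end{remark}

\section{The exact threshold for the MGF of the squared overlap deviation}\label{sec:exact}

We prove Theorem~\ref{thm:exact}, whose hypotheses are in force throughout this section. For $\pi$ with first marginal $\nu$, set
\[
S_1:=\pi(s)-m^*,\qquad S_2:=\pi(s')-m^*,\qquad S_3:=\pi(ss')-q,\qquad S_4:=\nu(T)-m^*=G_\nu'(x_0).
\]
Let $\pi_n$ be the empirical law of the triples $(h_i,\sigma_i,\tau_i)$.

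\begin{lemma}[Central limit theorem for the overlap]\label{lem:clt}
Under the annealed law, $\sqrt n(R_{\sigma,\tau}-q)$ converges in distribution to $\calN(0,\Sigma^2)$.
\end{lemma}

\begin{proof}
Evaluate $S_4$ at $\pi_n$. The sequence $\sqrt nS_4$ is tight, and so is $\sqrt n(X-x_0)$ by \eqref{eq:ubar}. By \eqref{eq:derivs}, the conditional density of the latter at $u$ is proportional to $\exp\{\sqrt nS_4u-\kappa u^2/2+o(1)\}$. The error tends to zero in probability, uniformly for $u$ in compact sets. Hence the conditional law of $\sqrt n(X-x_0-S_4/\kappa)$ given $\mathbf h$ converges in probability to $\calN(0,1/\kappa)$. The same holds for the conditionally independent copy $X'$.

A Taylor expansion of $Q_{\nu_n}$ at $(x_0,x_0)$ gives
\[
R_{\sigma,\tau}-q=(\nu_n-\calD)\Big(T^2+\frac{2\alpha}\kappa T\Big)+\alpha\Big(X+X'-2x_0-\frac{2S_4}\kappa\Big)+\big(R_{\sigma,\tau}-Q_{\nu_n}(X,X')\big)+o_{\P}(n^{-1/2}).
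\]
Multiply by $\sqrt n$. The first term obeys the classical central limit theorem. Given $\mathbf h$, the second tends to $\calN(0,2\alpha^2/\kappa)$. Given $(\mathbf h,X,X')$, the third is a normalized sum of independent bounded centered variables, and it tends to $\calN(0,1-\E T^4)$ by Lindeberg's theorem. Successive conditioning in the characteristic function shows that the three limits are independent.
\end{proof}

The passage from large deviations to a bounded moment in the next proof follows the scheme of the Laplace approximations of Martin-L\"of \cite{ML82} and Bolthausen \cite{Bol86}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Psi(\pi):=\frac b2(S_1^2+S_2^2)-2U_\nu(x_0)$, so that $\calI=\KL(\cdot\|\pi_0)-\Psi$. This functional is bounded and weakly continuous. Indeed, the maximum of $G_\nu$ is attained in $[-b,b]$, and there the integrand defining $G_\nu$ is bounded, continuous in $h$ and $1$-Lipschitz in $x$. Write $\P_0$ and $\E_0$ for probability and expectation under $\pi_0^{\otimes n}$.

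\ppart{Exponential growth} Since $x_0=bm^*$, the annealed law of the triples has density $e^{nb(S_1^2+S_2^2)/2}/\mathcal Z_n^2$ with respect to $\P_0$. The Hubbard--Stratonovich transform identifies the normalizer:
\[
\mathcal Z_n=\E_0\big[e^{nbS_1^2/2}\mid\mathbf h\big]=e^{nU_{\nu_n}(x_0)}\sqrt{\frac n{2\pi b}}\int_\R e^{-nU_{\nu_n}} .
\]
By \eqref{eq:laplace}, the density lies between $e^{n\Psi(\pi_n)}/(C_b^2n)$ and $e^{n\Psi(\pi_n)}$. Sanov's theorem and Varadhan's lemma \cite{DZ98} state that $\frac1n\ln\E_0e^{n\phi(\pi_n)}\to\sup_\pi\{\phi(\pi)-\KL(\pi\|\pi_0)\}$ for bounded weakly continuous $\phi$. For such $\phi$ we therefore have
\begin{equation}\label{eq:varadhan}
\lim_{n\to\infty}\frac1n\ln\E e^{n\phi(\pi_n)}=\sup_\pi\{\phi(\pi)-\calI(\pi)\}.
\end{equation}
Taking $\phi=\lambda S_3^2$ proves exponential growth for $\lambda>\lambda_c$.

By Theorem~\ref{thm:general}, $S_3(\pi_n)^2$ is small. Letting $x'\to\infty$ in the definition of $K_n$ gives $|S_1(\pi_n)|\le K_n+2\bar u$, so $S_1(\pi_n)^2$ is small, and likewise $S_2(\pi_n)^2$. By \eqref{eq:varadhan}, there is $c>0$ with
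\begin{equation}\label{eq:coercive}
\calI\ge c\,(S_1^2+S_2^2+S_3^2).
\end{equation}
In particular $\lambda_c>0$.

\ppart{A strict entropy inequality} Fix $0<\lambda<\lambda'<\lambda_c$ and put $\Phi:=\Psi+\lambda S_3^2$. Then $\calM_n(\lambda,2;q)\le\E_0e^{n\Phi(\pi_n)}$. A convex combination of \eqref{eq:coercive} and $\calI\ge\lambda'S_3^2$ gives
\[
\KL(\pi\|\pi_0)-\Phi(\pi)\gtrsim S_1^2+S_2^2+S_3^2 .
\]
Also $\Phi\lesssim S_1^2+S_2^2+S_3^2$, because $U_\nu\ge0$. So there is $\eta>0$ such that
\begin{equation}\label{eq:strict}
(1+\eta)\Phi(\pi)\le\KL(\pi\|\pi_0)\qquad\text{for all }\pi .
\end{equation}

\ppart{The local contribution} Let $\nu\to\calD$ in Kolmogorov distance. By \eqref{eq:derivs}, a global maximizer of $G_\nu$ tends to $x_0$, and $G_\nu''=-\kappa+o(1)$ between it and $x_0$. Hence $U_\nu(x_0)=(1+o(1))S_4^2/(2\kappa)$, and
\begin{equation}\label{eq:local}
\Phi(\pi)=B+o(S_4^2),\qquad B:=\tfrac b2(S_1^2+S_2^2)+\lambda S_3^2-S_4^2/\kappa .
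\end{equation}
Let $\mathbf e$ be an orthonormal basis of the span of $s-m^*$, $s'-m^*$, $ss'-q$ and $T-m^*$ in $L^2(\pi_0)$. Its entries are bounded and centered. For $\pi\ll\pi_0$, and almost surely for $\pi=\pi_n$, each $S_j$ is a fixed linear function of $\xi:=\pi(\mathbf e)$. So $B=B(\xi)$ is a quadratic form.

Apply \eqref{eq:strict} to $\pi=(1+\eps\,\xi\cdot\mathbf e)\pi_0$ and let $\eps\to0$. This gives $B(\xi)\le|\xi|^2/(2+2\eta)$ for every $\xi$. Let $\xi_n:=\pi_n(\mathbf e)$ and $\Omega_n:=\{|\xi_n|\le\delta,\ D_n\le\delta\}$. For small $\delta$, \eqref{eq:local} yields
\[
\Phi(\pi_n)\le\frac{|\xi_n|^2}{2+\eta}\qquad\text{on }\Omega_n .
\]
Next apply Bernstein's inequality in each direction of a sufficiently fine finite net of the unit sphere. After decreasing $\delta$, we get
\[
\P_0(|\xi_n|\ge u)\le C\exp\Big(-\frac{nu^2}{2+\eta/2}\Big)\qquad(0\le u\le\delta).
\]
Integrating this tail shows that $\E_0[e^{n\Phi(\pi_n)}\1_{\Omega_n}]$ is bounded in $n$.

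\ppart{The remaining contribution} The probability $\P_0(\Omega_n^c)$ is exponentially small. By \eqref{eq:strict} and Varadhan's lemma, $\E_0e^{(1+\eta)n\Phi(\pi_n)}\le e^{o(n)}$. H\"older's inequality now gives $\E_0[e^{n\Phi(\pi_n)}\1_{\Omega_n^c}]\to0$.

Thus $\sup_n\calM_n(\lambda,2;q)<\infty$ for every $\lambda<\lambda_c$. Using this at a slightly larger value of $\lambda$ shows that $e^{\lambda n(R_{\sigma,\tau}-q)^2}$ is uniformly integrable. By Lemma~\ref{lem:clt}, its mean converges to $\E e^{\lambda\Sigma^2z^2}$, which must then be finite. This proves both the limit formula and the bound $\lambda_c\le1/(2\Sigma^2)$.
\end{proof}

\begin{remark}[The threshold is not determined by the variance]
For the field \eqref{eq:field} with $t>0$, Theorem~\ref{thm:exact} applies by \eqref{eq:well}, and Theorem~\ref{thm:gauss} gives $c/V\le\lambda_c\le C/V$. Fix $\beta>1$ and let $t\downarrow0$. By Lemma~\ref{lem:calc}(a), $r$ stays in a compact subset of $(0,\infty)$, so $\kappa\ge-r\rho'(r)$ stays bounded away from zero. Hence $\Sigma^2$ remains bounded, whereas $\lambda_c$ vanishes like $t^2$.
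\end{remark}

\end{document}
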